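# A Fourth-Root Law for Worst-Case Restricted Low-rank Approximation from Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Notations

A Gaussian matrix has independent $\mathcal N(0,1)$ entries. We write $\mathcal B$ for the Euclidean unit ball, and $P_V$ for the orthogonal projector onto a subspace $V$, or onto the range of a matrix $V$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c,c_0,c_1,\dots$ are positive universal constants.

For a bounded set $T$, we put $\mathrm{rad}(T)=\sup_{x\in T}\|x\|_2$. Its Gaussian width is $w(T)=\mathbb E\sup_{x\in T}|\langle g,x\rangle|$, where $g$ is a standard Gaussian vector.

For $A\in\mathbb R^{n\times d}$ with singular values $\sigma_1\geqslant\sigma_2\geqslant\dots$, and a nonempty compact set $\mathcal C\subset\mathbb R^d$, we set
$$\|A\|_{\mathcal C}=\sup_{x\in\mathcal C}\|Ax\|_2,\qquad \delta_k(A,\mathcal C)=\min_{\dim V\leqslant k}\|(I-P_V)A\|_{\mathcal C},\qquad \tau_k(A)=\Big(\frac1k\sum_{j>k}\sigma_j^2\Big)^{1/2}.$$
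Thus $\delta_k(A,\mathcal C)$ is the Kolmogorov width of $A\mathcal C$. Nothing changes if $\mathcal C$ is replaced by its symmetric convex hull, so we identify a polytope with its vertex set.

## Problem statement

Lacotte [13] studies the restricted error $\sigma_{\mathcal C}(A,S)=\|(I-P_{AS})A\|_{\mathcal C}$ of the range finder with a Gaussian test matrix $S$. That work shows that a small Gaussian width $w(\mathcal C)$ improves the usual error bound, provided that the right singular vectors of $A$ are uniformly random. We ask how close any method can come to the optimal error $\delta_k(A,\mathcal C)$ when $A$ is arbitrary.

An algorithm knows $\mathcal C$ and accesses $A$ through at most $q$ exact products $Ax$ or $A^\top y$. It may be randomized and adaptive, and other computations are free. It has *factor* $L\geqslant1$ if, for every $A\in\mathbb R^{n\times d}$, it returns with probability at least $0.9$ a subspace $V$ such that
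$$\dim V\leqslant k,\qquad \|(I-P_V)A\|_{\mathcal C}\leqslant L\,\delta_k(A,\mathcal C).\tag{1}$$
Let $L^*(n,d,N,k,q)$ be the infimum of the factors achievable for every compact $\mathcal C\subset\mathbb R^d$ with at most $N$ points, where $2\leqslant N\leqslant\infty$. Our main result, Theorem 3, states that for $k\geqslant1$ and $q\geqslant c_0k$,
$$L^*(n,d,N,k,q)\asymp 1+\min\left\{\Big(\frac dq\Big)^{1/4},\ \Big(\frac nq\Big)^{1/2},\ \Big(\frac{\log N}q\Big)^{1/2}\right\}.\tag{2}$$
In particular, for $c_0k\leqslant q\leqslant d$, every constraint set admits a factor of order $(d/q)^{1/4}$, whatever the number of rows of $A$, and this order cannot be improved in general.

**Example 1.** In the regression model of [13], one observes $y=Ax^*+z$, with $x^*\in\mathcal C$ and $z\sim\mathcal N(0,\nu^2I)$. The estimator $P_Vy$ of $Ax^*$ has worst-case risk $\nu^2\dim V+\|(I-P_V)A\|_{\mathcal C}^2$. Under (1), this is at most $L^2$ times the risk of the best $k$-dimensional projection estimator. If $\mathcal C$ is the $\ell_1$-ball, then (2) gives a constant $L$ with $O(k+\log d)$ products, for every design matrix. $\square$

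For the Euclidean ball, Krylov methods are nearly optimal [16, 1]. Query bounds for Schatten norms appear in [18], and the role of the transpose is studied in [9]. These results do not cover general sets $\mathcal C$. Greedy reduced basis methods do compete with Kolmogorov widths [6], but they presuppose that the residual can be nearly maximized over $\mathcal C$. Their randomized versions do so over a finite training set [2, 5]. For arbitrary $\mathcal C$, the best dependence on $d$ that we can extract from earlier work is $(d/q)^{1/2}$, as explained below.

## Analysis

We use four known facts.

**(F1)** For any matrix $B$, we have $w(BT)\leqslant\|B\|_2\,w(T)$ and $w(B\mathcal B)\leqslant\|B\|_F$. If $T\subset\mathbb R^n$ has at most $N$ points, then
$$\mathrm{rad}(T)\lesssim w(T)\leqslant\mathrm{rad}(T)\min\{\sqrt n,\sqrt{2\log 2N}\}.$$

**(F2)** If $G$ is a Gaussian matrix with $m$ rows, then
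$$\mathbb E\sup_{x\in T}\big|\,m^{-1/2}\|Gx\|_2-\|x\|_2\big|^2\lesssim w(T)^2/m.$$
The first-moment version is [17, Theorem 9.1.1]. The second moment follows from the Gaussian Poincaré inequality and (F1).

**(F3)** If a compact set $T$ spans a space of dimension $r$, then there are finitely many points $t_i\in T$ and weights $a_i>0$, with $\sum a_i=r$, such that $\Sigma=\sum a_it_it_i^\top$ has range $\mathrm{span}(T)$ and $t^\top\Sigma^\dagger t\leqslant1$ for all $t\in T$. This is John's theorem, in the form of [12].

**(F4)** If $S$ is a $d\times(4\ell+1)$ Gaussian matrix and $A_0=(I-P_{AS})A$, then with probability at least $0.99$,
$$\|A_0\|_2\leqslant c_1\tau_\ell(A),\qquad\|A_0\|_F\leqslant c_1\sqrt\ell\,\tau_\ell(A).$$
This follows from [10, Theorems 10.5 and 10.6] with target rank $2\ell$, the inequality $\sigma_{2\ell+1}\leqslant\tau_\ell(A)$, and Markov's inequality. We take $c_1\geqslant 2$.

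Restricting $A$ to the span of $\mathcal C$ and changing the basis of that span affects neither $A\mathcal C$ nor the number of products. By (F3), we can therefore arrange that $\Sigma=I$. We then say that $\mathcal C$ is in *John position*. In this position, $\mathrm{rad}(\mathcal C)\leqslant1$, and every matrix $E$ satisfies $\|E\|_F^2=\sum a_i\|Et_i\|_2^2\leqslant d\,\|E\|_{\mathcal C}^2$. Taking for $E$ the optimal restricted residual, and using the Eckart–Young theorem, gives
$$\tau_\ell(A)\leqslant\sqrt{d/\ell}\;\delta_\ell(A,\mathcal C).\tag{3}$$

By (F4) and (3), the Gaussian range finder in John position loses a factor of order at most $\sqrt{d/\ell}$. One might hope to do better by tailoring the law of $S$ to $\mathcal C$, in the spirit of [3]. This fails for every set of full dimension.

**Lemma 1.** *Let $\mathcal C$ span $\mathbb R^d$, and let $S\in\mathbb R^{d\times m}$ be a random matrix whose law does not depend on $A$. There is a matrix $A$ with $\delta_1(A,\mathcal C)\leqslant1$ such that $\sigma_{\mathcal C}(A,S)\geqslant\sqrt{d/(8m)}-1$ with probability at least $1/2$.*

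*Proof.* In John position, the points $t_i$ are unit vectors and $\sum a_i\|P_St_i\|_2^2\leqslant m$. So one of them, say $v$, satisfies $\|P_Sv\|_2^2\leqslant2m/d$ with probability at least $1/2$. Put $Ax=(x,\sqrt d\,\langle v,x\rangle)$, so that $\delta_1(A,\mathcal C)\leqslant1$.

On that event, let $s\in\mathrm{range}(S)$. If $\langle v,s\rangle\leqslant1/2$, then $\|A(v-s)\|_2\geqslant\sqrt d/2$. Otherwise $\|s\|_2\geqslant\sqrt{d/(8m)}$, and $\|A(v-s)\|_2\geqslant\|s\|_2-1$. $\square$

We will therefore select test vectors adaptively. Let $F$ be a matrix accessible through products, and let $f$ be a known continuous function on $\mathcal C$. The *greedy procedure guided by $f$* starts from $U_0=\{0\}$ and sets
$$x_i\in\operatorname*{argmax}_{x\in\mathcal C}\ \big\{f(x)-\|P_{U_{i-1}}Fx\|_2^2\big\},\qquad U_i=U_{i-1}+\mathrm{span}(Fx_i).$$
Each step uses one product to obtain $Fx_i$ and one to update $P_{U_i}F$. We write $r_i=\mathrm{dist}(Fx_i,U_{i-1})$.

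**Lemma 2.** *If $|f(x)-\|Fx\|_2^2|\leqslant\epsilon$ on $\mathcal C$, then after $b\geqslant 1$ steps,*
$$\|(I-P_{U_b})F\|_{\mathcal C}^2\leqslant\min_{i\leqslant b}r_i^2+2\epsilon.$$

*Proof.* By Pythagoras' theorem, the objective at step $i$ is within $\epsilon$ of $\mathrm{dist}(Fx,U_{i-1})^2$. Hence $\mathrm{dist}(Fx,U_{i-1})^2\leqslant r_i^2+2\epsilon$ for all $x\in\mathcal C$. Finally, $U_{i-1}\subset U_b$. $\square$

Because $P_{U_i}F$ is computed exactly, one random guide $f$ remains valid throughout the procedure, even though the subspaces depend on it.

Our first goal is to approximate $A$ to accuracy
$$\varepsilon_\ell(A,\mathcal C)=\min_{\mathrm{rank}(A_1)\leqslant\ell}\Big\{\|A-A_1\|_{\mathcal C}+\frac{w\big((A-A_1)\mathcal C\big)}{\sqrt\ell}\Big\}.\tag{4}$$
Quantities of this type are known to control random sections of convex bodies [14, 8]. Here we need a linear approximant, which requires a further argument. We begin with the projection associated with John's theorem, familiar from the Kadec–Snobar bound. It can inflate the error by a factor $\sqrt\ell$, but the next lemma shows that it does so in few directions.

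**Lemma 3.** *Let $\varepsilon=\varepsilon_\ell(A,\mathcal C)$. With $O(\ell)$ products, one can compute a matrix $\Pi$ of rank $O(\ell)$, together with $A\Pi$, such that the following holds with probability at least $0.995$. The matrix $F=A(I-\Pi)$ satisfies*
$$w(F\mathcal C)\lesssim\sqrt\ell\,\varepsilon,\qquad\sum_{i=1}^b\sup_{x\in\mathcal C}\langle e_i,Fx\rangle^2\lesssim\ell\,\varepsilon^2\tag{5}$$
*for all orthonormal families $e_1,\dots,e_b$ with $b\leqslant2\ell$.*

*Proof.* Write $A=A_1+E$, where $A_1$ attains (4). Let $G$ be an $m\times n$ Gaussian matrix divided by $\sqrt m$, where $m$ is a large constant multiple of $\ell$, and compute $B=GA$. Apply (F2) to the unit ball of $\mathrm{range}(A_1)$ and to $E\mathcal C$. With probability at least $0.995$,
$$\|Gv\|_2\geqslant\tfrac12\|v\|_2\ \text{ on }\mathrm{range}(A_1),\qquad\|GE\|_{\mathcal C}\leqslant2\varepsilon.$$
On this event, $J=(GP_{A_1})^\dagger$ has rank at most $\ell$, and satisfies $\|J\|_2\leqslant2$ and $JGA_1=A_1$. Hence $A=JB+E'$ with $E'=E-JGE$. By (F1),
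$$\|E'\|_{\mathcal C}\leqslant5\varepsilon,\qquad w(E'\mathcal C)\leqslant\sqrt\ell\,\varepsilon+2\varepsilon\|J\|_F\leqslant5\sqrt\ell\,\varepsilon.$$

Now apply (F3) to the known set $B\mathcal C$, and write the resulting points as $Bx_i$ with $x_i\in\mathcal C$. Define
$$\Sigma=\sum a_ix_ix_i^\top,\qquad\Pi=\Sigma B^\top(B\Sigma B^\top)^\dagger B,$$
where $\sum a_i\leqslant m$. The rank of $\Pi$ is at most $m$, so $A\Pi$ costs at most $m$ products.

For $x\in\mathcal C$, we have $B\Pi x=Bx$. Also $\Pi x=\Sigma^{1/2}v$ for a vector $v$ with $\|v\|_2^2=(Bx)^\top(B\Sigma B^\top)^\dagger Bx\leqslant1$. Consequently,
$$Fx=E'x-Kv,\qquad K=E'\Sigma^{1/2},\qquad\|K\|_F^2=\sum a_i\|E'x_i\|_2^2\leqslant25m\varepsilon^2.$$
This gives $w(F\mathcal C)\leqslant w(E'\mathcal C)+\|K\|_F\lesssim\sqrt\ell\,\varepsilon$. It also gives $\sup_{x\in\mathcal C}|\langle e_i,Fx\rangle|\leqslant5\varepsilon+\|K^\top e_i\|_2$. Squaring and summing over $i$ proves the second bound in (5). $\square$

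It remains to remove the directions in which $F\mathcal C$ is large. We use sketches whose sizes double, so that the last one dominates the cost. As in [15], we treat a subspace exactly and sketch only the remainder.

Condition on (5), and put $F_0=F$. Let $h$ be the integer with $\ell\leqslant2^h<2\ell$. In round $j=0,\dots,h$:

1. Draw a fresh Gaussian matrix $G_j$ with $2^j$ rows, and compute $G_jF_j$.
2. Run $2^j$ greedy steps on $F_j$, guided by $f(x)=2^{-j}\|G_jF_jx\|_2^2$.
3. With $U$ the resulting subspace, set $F_{j+1}=(I-P_U)F_j$.

The rounds use at most $12\ell$ products in total. The subspaces from different rounds are orthogonal, so each $F_j$ is $F$ followed by an orthogonal projector.

Let $\rho_j=\|F_j\|_{\mathcal C}$, and let $\Delta_j=\sup_{x\in\mathcal C}|\sqrt{f(x)}-\|F_jx\|_2|$ in round $j$. By (F1), (F2) and (5),
$$\rho_0^2\lesssim\ell\varepsilon^2,\qquad\mathbb E\Delta_j^2\lesssim2^{-j}\ell\varepsilon^2.$$
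Lemma 2 applies with $\epsilon=2\rho_j\Delta_j+\Delta_j^2$, and $2\epsilon\leqslant\rho_j^2/4+18\Delta_j^2$.

If all the $r_i$ of the round are positive, the normalized residuals $e_i$ are orthonormal, and $r_i=\langle e_i,F_jx_i\rangle=\langle e_i,Fx_i\rangle$. By (5), $\min_ir_i^2\lesssim2^{-j}\ell\varepsilon^2$. This bound is trivial if some $r_i$ vanishes. Therefore
$$\mathbb E\rho_{j+1}^2\leqslant\tfrac14\,\mathbb E\rho_j^2+c\,2^{-j}\ell\varepsilon^2.$$
Multiplying by $2^{j+1}$ and iterating gives $2^j\,\mathbb E\rho_j^2\lesssim\ell\varepsilon^2$ for all $j\leqslant h+1$. In particular, $\mathbb E\rho_{h+1}^2\lesssim\varepsilon^2$.

The matrix $\widehat A=A\Pi+(F-F_{h+1})$ has been computed along the way, and $A-\widehat A=F_{h+1}$. Markov's inequality now yields our first theorem.

**Theorem 1.** *For every compact $\mathcal C$ and every $\ell\geqslant1$, there is an algorithm using $O(\ell)$ products which, for every $A$, returns a matrix $\widehat A$ of rank $O(\ell)$ such that, with probability at least $0.99$,*
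$$\|A-\widehat A\|_{\mathcal C}\lesssim\min_{\mathrm{rank}(A_1)\leqslant\ell}\Big\{\|A-A_1\|_{\mathcal C}+\frac{w\big((A-A_1)\mathcal C\big)}{\sqrt\ell}\Big\}.\tag{6}$$

To compare with earlier bounds, take for $A_1$ the truncated singular value decomposition. For $\mathcal C=\mathcal B$, (6) gives the classical bound $\sigma_{\ell+1}+\tau_\ell(A)$. If the right singular vectors are uniformly random, the mean of the second term is $O(\tau_\ell(A)\,w(\mathcal C)/\sqrt d)$, one of the terms in [13, Theorem 2]. Theorem 1 itself needs no such assumption.

## Approximation of the Gram matrix

The width term in (6) can be of order $\sqrt{d/\ell}$ times the first term. To get past this, we apply Theorem 1 to a Gram matrix, and use the result only as a guide. We need the following volume bound, a variant of an argument of DeVore, Petrova and Wojtaszczyk [6].

**Lemma 4.** *Suppose that $\|F\|_{\mathcal C}\leqslant R$ and $\delta_\ell(F,\mathcal C)\leqslant\delta\leqslant R$. Let $x_1,\dots,x_b\in\mathcal C$ with $b\geqslant\ell$, and let $r_i$ be the distance from $Fx_i$ to the span of $Fx_1,\dots,Fx_{i-1}$. Then*
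$$r_1\cdots r_b\leqslant2^bR^\ell\delta^{b-\ell}.$$

*Proof.* The product is the norm of $Fx_1\wedge\dots\wedge Fx_b$. Split each factor into its projection onto an optimal subspace, of norm at most $R$, and a remainder, of norm at most $\delta$. Among the $2^b$ terms of the expansion, those with more than $\ell$ projected factors vanish. Each of the others has norm at most $R^\ell\delta^{b-\ell}$. $\square$

By scaling, assume that $\mathrm{rad}(\mathcal C)=1$. Put $\delta=\delta_\ell(A,\mathcal C)$ and $R=c_1\tau_\ell(A)$. Form $A_0=(I-P_{AS})A$ as in (F4), and condition on $\|A_0\|_2\leqslant R$ and $\|A_0\|_F\leqslant\sqrt\ell R$. If $R\leqslant\delta$, the restricted error is already at most $\sqrt{R\delta}$, and adding test vectors cannot increase it. So we may assume that $\delta\leqslant R$.

Projecting an optimal subspace for $A\mathcal C$ shows that $\delta_\ell(A_0,\mathcal C)\leqslant\delta$. Hence there is a subspace $V$ of dimension at most $\ell$ for which $E=(I-P_V)A_0$ satisfies $\|E\|_{\mathcal C}\leqslant\delta$. The Gram matrix $M=A_0^\top A_0$ then decomposes as
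$$M=A_0^\top P_VA_0+A_0^\top E,\qquad A_0^\top E\,\mathcal C\subset\delta\,A_0^\top\mathcal B.$$
The first summand has rank at most $\ell$. The ellipsoid $\delta A_0^\top\mathcal B$ has radius at most $R\delta$ and Gaussian width at most $\sqrt\ell R\delta$. Thus
$$\varepsilon_\ell(M,\mathcal C)\leqslant2R\delta.\tag{7}$$

A product with $M$ costs two products with $A$ or $A^\top$. Theorem 1 therefore provides $\widehat M$ with $\|M-\widehat M\|_{\mathcal C}\lesssim R\delta$, at a cost of $O(\ell)$ products. Since $\mathcal C\subset\mathcal B$,
$$\sup_{x\in\mathcal C}\big|\,x^\top\widehat Mx-\|A_0x\|_2^2\,\big|\lesssim R\delta.$$

Run $2\ell$ greedy steps on $A_0$, guided by $f(x)=x^\top\widehat Mx$. Lemma 4 gives $\min_ir_i^2\leqslant4R\delta$, and Lemma 2 then gives $\|(I-P_{U_{2\ell}})A_0\|_{\mathcal C}^2\lesssim R\delta$. This is the squared restricted error of the test matrix $S'=[S,x_1,\dots,x_{2\ell}]$. We have proved the following.

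**Theorem 2.** *For every compact $\mathcal C$ and every $\ell\geqslant1$, there is an algorithm using $O(\ell)$ products which, for every $A$, returns a test matrix $S'$ with $6\ell+1$ columns such that, with probability at least $0.98$,*
$$\sigma_{\mathcal C}(A,S')\lesssim\sqrt{\delta_\ell(A,\mathcal C)\cdot\mathrm{rad}(\mathcal C)\,\tau_\ell(A)}.\tag{8}$$
*When it is run in John position, (3) turns this bound into*
$$\sigma_{\mathcal C}(A,S')\lesssim(d/\ell)^{1/4}\,\delta_\ell(A,\mathcal C).\tag{9}$$

The bound (8) is dimension-free. It is the geometric mean of the optimal error and the classical range finder bound.

The upper bound in (2) now follows. Take $\ell=\lfloor q/c_0\rfloor\geqslant k$, with $c_0$ large enough to cover all the products. Given a known matrix $\widehat A$, let $V$ attain $\delta_k(\widehat A,\mathcal C)$. The triangle inequality gives
$$\|(I-P_V)A\|_{\mathcal C}\leqslant\delta_k(A,\mathcal C)+2\|A-\widehat A\|_{\mathcal C}.$$
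Choosing $\widehat A=P_{AS'}A$ and using (9) gives the factor $1+O((d/q)^{1/4})$. Alternatively, choose $\widehat A$ from Theorem 1. Take $A_1$ in (6) to be the projection of $A$ that attains $\delta_k(A,\mathcal C)$, and bound the width by (F1). This gives the factor $O(1+\sqrt{\min\{n,\log N\}/q})$.

## Random constraint set $\mathcal C$

For the Euclidean ball, further multiplications by the Gram matrix keep lowering the exponent of $d/q$ [10]. We now show that, for a suitable random set, no algorithm lowers it below $1/4$.

We first consider an auxiliary *experiment* on an unknown vector $\zeta\in\mathbb R^d$, with parameters $\eta>0$, $\beta\geqslant1$ and $r\leqslant d$. One observes
$$z=\sqrt\eta\,\zeta+g,\qquad t_i=\langle x_i,\zeta\rangle+\beta g_i\quad(1\leqslant i\leqslant r),\tag{10}$$
with independent standard Gaussian noises. The $x_i$ are orthonormal, and each may depend on the earlier observations and on an independent random seed.

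The next lemma is a version of the soft covering lemma of information theory [11]. We need it to hold for all adaptive strategies at once, because the algorithm knows $\mathcal C$.

**Lemma 5.** *Let $\sqrt d\leqslant n\leqslant c_2d$, with $c_2$ small enough. There is a finite set $\mathcal C\subset\mathbb R^d$, with $\log|\mathcal C|\leqslant301n$ and with all norms in $[\sqrt d/2,2\sqrt d]$, that has the following property. In every experiment with $d\eta+r\leqslant22n$, the laws of the seed and observations under $\zeta\sim\mathrm{Unif}(\mathcal C)$ and under $\zeta\sim\mathcal N(0,I_d)$ are within $0.2$ in total variation.*

*Proof.* The assumptions force $n\geqslant1/c_2$, so $n$ is large. Let $\gamma=\mathcal N(0,I_d)$. Let $\mathcal C$ consist of $\lceil e^{300n}\rceil$ independent samples from $\gamma$, and let $\pi$ be their empirical law. The norm condition fails with probability at most $2|\mathcal C|e^{-cd}\leqslant1/4$.

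The sets $\{p>0\}$, for polynomials $p$ of degree at most two, form a class of VC dimension at most $(d+1)^2$. For a class of VC dimension $D$, the expected uniform deviation of an empirical measure with $m$ samples is $O(\sqrt{D/m})$ [17, Theorem 8.3.23]. Since $d\leqslant n^2$, we can fix a set $\mathcal C$ that satisfies the norm condition and
$$\sup_{\deg p\leqslant2}|\pi(p>0)-\gamma(p>0)|\leqslant c\,d\,e^{-150n}\leqslant\frac{0.1}K,\qquad K=e^{120n}.\tag{11}$$

Now fix a strategy and its seed. Let $p(o\mid\zeta)$ be the density of the observations $o$, and let $p_\pi(o)$ and $p_\gamma(o)$ be its averages under the two laws of $\zeta$. For fixed $o$, the function $\log p(o\mid\zeta)$ is quadratic in $\zeta$. Integrating (11) over the levels between $0$ and $Kp_\gamma(o)$ gives
$$p_\pi(o)\geqslant\mathbb E_\gamma\min\{p(o\mid\zeta),Kp_\gamma(o)\}-0.1\,p_\gamma(o).$$
Put $\iota=\log\big(p(o\mid\zeta)/p_\gamma(o)\big)$. Integrating over $o$, we find
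$$\int(p_\gamma-p_\pi)_+\leqslant\mathbb P_\gamma(\iota>120n)+0.1.$$

The mean of $\iota$ is the mutual information between $\zeta\sim\gamma$ and the observations. By the chain rule and the orthonormality of the $x_i$,
$$\mathbb E_\gamma\,\iota=\frac d2\log(1+\eta)+\frac r2\log\Big(1+\frac1{\beta^2(1+\eta)}\Big)\leqslant11n.$$
Moreover, $\mathbb P_\gamma(\iota<-t)\leqslant e^{-t}$, so $\mathbb E_\gamma\,\iota_+\leqslant11n+1\leqslant12n$. Markov's inequality gives $\mathbb P_\gamma(\iota>120n)\leqslant0.1$. $\square$

We hide $\zeta$ in a matrix, following the hidden-direction construction of [7]. Let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $G\in\mathbb R^{n\times d}$ and $g_0\in\mathbb R^d$ be Gaussian. Take $u,G,g_0,\zeta$ independent, and set
$$A=u\xi^\top+(I-uu^\top)G,\qquad\xi=\frac{\zeta+g_0}{\sqrt2}.\tag{12}$$
If $\zeta\sim\mathcal N(0,I_d)$, then $A$ is a Gaussian matrix independent of $u$.

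Without loss of generality, an algorithm's forward queries are orthonormal, and so are its transposed queries. Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R^n$ be their current spans. Given $0<\lambda\leqslant1/2$, we *interrupt* the algorithm, without answering, at the first transposed query that would make $\|P_Yu\|_2^2>\lambda$. The *stopped transcript* records the seed, the queries and answers up to interruption or termination, and whether an interruption occurred.

**Lemma 6.** *For an algorithm making at most $r\leqslant d$ products with the matrix (12), the stopped transcript can be simulated from an experiment (10) with $\eta\leqslant\lambda$. The simulation does not depend on the law of $\zeta$.*

*Proof.* The simulator draws $u$ and the algorithm's seed, and we condition on both. Write $s=\|P_Yu\|_2^2$. The new part of the answer to a transposed query $y$ is $P_{X^\perp}A^\top y$. For a forward query $x$, it is $P_{Y^\perp}Ax$. The remaining components are determined by earlier answers.

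Given $\xi$, let $(W_t)_{0\leqslant t\leqslant1}$ be a Brownian bridge in $\mathbb R^d$ from $0$ to $\xi$. The simulator generates the new parts as follows.

* For a transposed query $y$ with $\alpha=\langle u,y\rangle\neq0$, it returns $P_{X^\perp}(W_{s+\alpha^2}-W_s)/\alpha$. If $\alpha=0$, it returns a fresh standard Gaussian vector of $X^\perp$.
* For a forward query $x$, it returns $\langle x,W_1-W_s\rangle\,P_{Y^\perp}u/(1-s)$, plus a fresh standard Gaussian vector of $(Y+\mathbb Ru)^\perp$.

We first check that this has the correct law when $\xi$ is standard Gaussian. Then $A$ is Gaussian and $W$ is a Brownian motion.

In the real process, conditionally on the transcript, the block $P_{Y^\perp}AP_{X^\perp}$ remains standard Gaussian. This follows by induction from rotational invariance, as in the deferred-decision argument of [4]. Each new part $v$ is therefore standard Gaussian in $X^\perp$ or $Y^\perp$. The conditional law of $\xi=A^\top u$ is
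$$\mathcal N\big(\mu,(1-s)P_{X^\perp}\big),\tag{13}$$
where $\mu$ starts at zero and is incremented by $\alpha v$ at a transposed query and by $\langle u,v\rangle x$ at a forward query.

In the simulation, the process $t\mapsto P_{X^\perp}(W_{s+t}-W_s)$ is, conditionally on the transcript, a Brownian motion in $X^\perp$. This holds by induction: a transposed query uses only an initial time increment, and a forward query uses only the coordinate along $x$. So each new part is again standard Gaussian in the appropriate space. The same update rule for $\mu$ gives $\mu=P_XW_1+P_{X^\perp}W_s$, and so $W_1$ has the conditional law (13).

Thus $\xi$ and the stopped transcript have the same joint law in both processes. The conditional laws of the transcript given $\xi$ therefore agree for almost every $\xi$. In (12), $\xi$ has a density whatever the law of $\zeta$, so the simulation is correct for every such law.

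Finally, the simulator uses only the path of $W$ on $[0,\lambda]$ and at most $r$ values $\langle x_i,\xi\rangle$. Given $W_\lambda$, that path is a bridge independent of $(\zeta,\xi)$. Comparing means and covariances given $\zeta$, we can write
$$W_\lambda=\sqrt{\lambda-\lambda^2/2}\,\big(\sqrt\eta\,\zeta+g\big),\qquad\xi=\frac{W_\lambda+\sqrt2\,(1-\lambda)(\zeta+\beta g')}{2-\lambda},$$
where $g,g'$ are independent standard Gaussian vectors, and
$$\eta=\frac\lambda{2-\lambda}\leqslant\lambda,\qquad\beta^2=\frac{2-\lambda}{2(1-\lambda)}\geqslant1.$$
Since the $x_i$ are orthonormal, each $\langle x_i,g'\rangle$ is a fresh standard Gaussian variable. The experiment (10) therefore supplies everything the simulator needs. $\square$

We now derive the lower bound. Let $1\leqslant k\leqslant q$, and suppose that $d/q$ exceeds a large constant. Set
$$n=\lceil\sqrt{dq}\,\rceil,\qquad\lambda=20q/n\leqslant1/2,$$
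and take $\mathcal C$ from Lemma 5. Given an algorithm with $q$ products and output $V$, append transposed queries so that $V\subset Y$ at the end. The total number of products is at most $r=2q$, and $d\lambda+r\leqslant22n$.

If $\zeta$ is Gaussian, the uninterrupted run is independent of $u$. Its final span $Y$ satisfies $\mathbb E\|P_Yu\|_2^2\leqslant2q/n$, so an interruption has probability at most $0.1$. By Lemmas 5 and 6, it has probability at most $0.3$ when $\zeta\sim\mathrm{Unif}(\mathcal C)$. Without an interruption, $\|P_Vu\|_2^2\leqslant1/2$.

For $\zeta\sim\mathrm{Unif}(\mathcal C)$, each of the two events
$$\|G\|_{\mathcal C}\leqslant c_3\sqrt{dn},\qquad\langle\xi,\zeta\rangle\geqslant d/8\tag{14}$$
has probability at least $0.95$. The first follows from (F1) and (F2), because $w(\mathcal C)\lesssim\sqrt{dn}$. The second follows from $\sqrt2\langle\xi,\zeta\rangle=\|\zeta\|_2^2+\langle g_0,\zeta\rangle$ and $\|\zeta\|_2^2\geqslant d/4$. Hence, with probability at least $0.6$,
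$$\delta_k(A,\mathcal C)\leqslant\|(I-uu^\top)A\|_{\mathcal C}\leqslant c_3\sqrt{dn},\qquad\|(I-P_V)A\zeta\|_2\geqslant\frac d{8\sqrt2}-c_3\sqrt{dn}.$$
An algorithm with factor $L$ satisfies (1) with probability at least $0.9$, so these events intersect. This forces
$$L\gtrsim\sqrt{d/n}\gtrsim(d/q)^{1/4}.\tag{15}$$

For general $n,d,N$, let $\theta$ be the minimum in (2). If $\theta$ is bounded by a constant, the lower bound follows from $L^*\geqslant1$. Otherwise, use the construction in dimension $d'=\lfloor c\,q\theta^4\rfloor$, with $n'=\lceil\sqrt{d'q}\,\rceil$ rows. For $c$ small enough, $d'\leqslant d$, $n'\leqslant n$ and $301n'\leqslant\log N$. Pad the set and the matrices with zeros. Projecting an output subspace onto the first $n'$ coordinates does not increase its error, so (15) gives $L^*\gtrsim\theta$. Together with the upper bound of the previous section, this proves the main result.

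**Theorem 3.** *There is a universal constant $c_0$ such that, for all $n,d,k\geqslant1$, all $2\leqslant N\leqslant\infty$ and all $q\geqslant c_0k$,*
$$L^*(n,d,N,k,q)\asymp1+\min\left\{\Big(\frac dq\Big)^{1/4},\ \Big(\frac nq\Big)^{1/2},\ \Big(\frac{\log N}q\Big)^{1/2}\right\}.$$
*The lower bound remains valid if the output subspace may have dimension up to $q$.*

We close with two complements. The first shows that the same law governs the estimation of the restricted maximal singular value itself.

**Proposition 1.** *Let $q\leqslant d$ exceed a universal constant. For every compact $\mathcal C\subset\mathbb R^d$, there is an estimator $\widehat\sigma$ using $q$ products such that, for every $A$,*
$$\widehat\sigma\leqslant\|A\|_{\mathcal C}\lesssim(d/q)^{1/4}\,\widehat\sigma$$
*with probability at least $0.9$. For some $\mathcal C$, no estimator using $q$ products has a factor of smaller order.*

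*Proof.* Work in John position, with $\ell\asymp q$. Form $A_0$ as in (F4), and let $Z=A_0S_1$ for a fresh $d\times\ell$ Gaussian matrix $S_1$. Let $Q$ be the range of $A[S,S_1]$, and compute $a=\|P_QA\|_{\mathcal C}$. A constant number of further Gaussian products gives a number $b\in[\|A\|_F/2,\|A\|_F]$ with probability at least $0.99$. Then $\widehat\sigma=\max\{a,b/\sqrt d\}\leqslant\|A\|_{\mathcal C}$.

Let $x_*$ attain $\|A_0\|_{\mathcal C}$. Given the event in (F4), we have with probability at least $0.95$ both
$$\|Z\|_2\lesssim\sqrt\ell\,\|A_0\|_2+\|A_0\|_F\lesssim\|A\|_F,$$
by (F2), and
$$\|Z^\top A_0x_*\|_2\gtrsim\sqrt\ell\,\|A_0^\top A_0x_*\|_2\geqslant\sqrt\ell\,\|A_0\|_{\mathcal C}^2.$$
Since $Z^\top A_0=Z^\top P_QA$, the left-hand side of the last display is at most $a\|Z\|_2$. Therefore
$$\|A\|_{\mathcal C}^2\leqslant a^2+\|A_0\|_{\mathcal C}^2\lesssim a^2+a\|A\|_F/\sqrt\ell\lesssim\sqrt{d/\ell}\;\widehat\sigma^2.$$

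For the converse, we may assume that $d/q$ is large, and we use the setting of (14). When $\zeta$ is Gaussian, with probability at least $0.75$ there is no interruption and $\widehat\sigma\leqslant c_3\sqrt{dn}$. By Lemmas 5 and 6, this event has probability at least $0.55$ when $\zeta\sim\mathrm{Unif}(\mathcal C)$. In that case $\|A\|_{\mathcal C}\geqslant\langle\xi,\zeta\rangle\geqslant d/8$ with probability at least $0.95$. The factor must therefore be at least $d/(8c_3\sqrt{dn})\gtrsim(d/q)^{1/4}$. $\square$

The second complement concerns running time. The algorithms above maximize quadratic functions over $\mathcal C$, and we do not claim that they run in polynomial time. Once John position is available, however, linear maximization suffices for the weaker factor $d^{1/4}$, with a logarithmically larger output.

**Proposition 2.** *Let $\mathcal C\subset\mathbb R^d$ be in John position, and let $1\leqslant k\leqslant d$. Start from a Gaussian test matrix $S$ with $4k+1$ columns. At each step, put $F=(I-P_{AS})A$, draw a Gaussian vector $g$, and append to $S$ a maximizer $x\in\mathcal C$ of $|\langle F^\top Fg,x\rangle|$. After $O(k\log(2d/k))$ steps, each using three products,*
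$$\sigma_{\mathcal C}(A,S)\lesssim d^{1/4}\,\delta_k(A,\mathcal C)$$
*with probability at least $0.9$.*

*Proof.* Put $\delta=\delta_k(A,\mathcal C)$ and $R=c_1\sqrt{d/k}\,\delta$. By (F4) and (3), with probability at least $0.99$, every residual satisfies $\|F\|_{\mathcal C}\leqslant R$ and $\|F\|_F\leqslant\sqrt kR$. We may assume that $\delta>0$.

If $x_*$ attains $\|F\|_{\mathcal C}$, then $\|F^\top Fx_*\|_2\geqslant\|F\|_{\mathcal C}^2$. So, with conditional probability at least $1/3$, we have both $|\langle g,F^\top Fx_*\rangle|\geqslant\|F\|_{\mathcal C}^2/2$ and $\|Fg\|_2\leqslant2\|F\|_F$. The Cauchy–Schwarz inequality then gives
$$\|Fx\|_2\geqslant\frac{\|F\|_{\mathcal C}^2}{4\sqrt kR}.$$
As long as $\|F\|_{\mathcal C}^2>16\sqrt kR\delta$, a step therefore has $\|Fx\|_2>4\delta$ with probability at least $1/3$.

Apply Lemma 4 to the initial residual and to the points selected at such steps. Omitting the other points only increases the distances, so there are at most $k\log_2(R/\delta)$ such steps. The expected number of steps until $\|F\|_{\mathcal C}^2\leqslant16\sqrt kR\delta=16c_1\sqrt d\,\delta^2$ is thus at most $3k\log_2(R/\delta)$. Markov's inequality concludes the proof. $\square$

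Theorem 3 is a worst-case statement over constraint sets. Individual sets, such as the Euclidean ball, can be easier, and we do not determine the optimal factor for each of them. The range $k\leqslant q<c_0k$ is also left open.
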